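# Unlearning by Realignment: Sharp Deletion Budgets When the Training Seed Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning asks how few samples of an unwanted domain must be deleted for a retrained model to be far from that domain and close to the retained one. Existing analyses weight all surviving samples equally. A seeded split, bootstrap or shuffled SGD pass instead weights samples by position, so a deletion realigns all later samples with the weights. We determine what this is worth when the $n$ samples are in random order and the seed is known. For shuffled weights of variance $\tau^2$, $f$ deletions can move the weighted mean of a sub-Gaussian statistic by $(2+o(1))\tau\sqrt{f/n}$ standard deviations and no more, provided $f$ is large but small relative to the domain. For weighted risk minimization in fixed dimension, with smooth strongly convex losses and bounded nondegenerate gradients, a domain of share $n^{-1/2}\ll\rho\ll1$ can then be cancelled to first order by $c^\star\rho^2n$ deletions. The constant $c^\star$ is explicit and optimal, whereas equal weights need $\Omega(\rho n)$ deletions. For univariate Gaussians, we also prove a lower bound for every learner with sub-Gaussian error. When the domain is rare or close to the retained one, it leaves only a logarithmic factor to gain at equal accuracy. We construct a learner that attains this bound, including its leading constant.

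## 1. Introduction

A request to forget a domain can cover far more records than anyone wants to process. Allouah et al. (2025) proposed deleting only some of them, chosen so that the refitted model is at least $\alpha$ from the unwanted distribution $p_1$ and at most $\varepsilon$ from the retained distribution $p_2$ in Kullback–Leibler (KL) divergence. For nearby Gaussians and $n_1$ unwanted samples, their simplified preservation budget is $n_1(1-\varepsilon^{1/4})$, against $n_1(1-\sqrt\varepsilon)$ for random removal.

Later work has changed the criterion and the selection rule. Pandey & Kulkarni (2026) replace KL divergence with hypothesis testing and treat more families. Mohanty et al. (2026) show that likelihood-ratio thresholding is the best deletion region for the edited population mixture. These analyses all treat the surviving data as an unweighted set, in which a deletion removes one sample's contribution and does nothing else.

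A training pipeline, however, reads a list. With a fixed seed, a train/validation split selects certain *positions*, and the choice of deletions decides which records occupy them. Optimality for the unweighted mixture therefore says little about the budget for a given learner. This leaves a basic question open:

*How small can the deletion budget be for an ordinary seeded pipeline, and what limit holds for every statistically accurate learner?*

**Contributions.** We assume that the records are in random order and that the deletion rule may read the seed.

- *Exact reach:* For shuffled position weights and sub-Gaussian statistics, we determine the asymptotic range of weighted means reachable with $1\ll f\ll n_1$ deletions. A linear-time algorithm covers any fixed fraction of this range (Theorem 1).
- *Sharp Gaussian budget:* For a domain of share $\rho$ at bounded divergence $\kappa$, with $\rho\kappa\to0$ and enough samples, matching full removal takes $(1+o(1))n\rho^2\kappa/(2\tau^2)$ deletions. Up to a logarithm, the fraction of data deleted is the square of what the exact refit needs. No position weighting of the same variance gains more than a further factor of two (Proposition 1, Theorem 2).
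- *A limit for all accurate learners:* In the same regime, the optimal budget among learners of equal sub-Gaussian accuracy is $(1+o(1))n\rho^2\kappa/(\tau^2\log\frac1{\rho\kappa})$ (Theorem 3).
- *Downstream prediction:* For rare domains and regular strongly convex losses, we find the sharp threshold $c^\star\rho^2n$. The two distributions need not be Gaussian or close (Theorem 4).

## 2. Seeded Learners: Definition and Implications

The data form a list of $n$ independent records. Each index belongs to the *flagged* set $F$ with probability $\rho\le1/2$. The record $x_i$ is drawn from $p_1$ if $i\in F$ and from $p_2$ otherwise, so its law is $p_0=\rho p_1+(1-\rho)p_2$.

Only flagged records may be deleted. We write $\mathcal D_f=\{D\subseteq F:|D|\le f\}$, and $x^D$ for the list left after deleting $D$, in its original order. A *learner* is a function of this list and of a seed independent of the data. It does not see the flags.

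Limits are as $n\to\infty$, and "whp" means with probability tending to one over the data and the seed. All proofs are in Appendix B.

**Definition 1** (Weightings)**.** *A weighting of variance $\tau^2>0$ is a sequence of vectors $w^{(m)}\in\mathbb R^m$, determined by the seed, such that $\sum_jw^{(m)}_j=m$ and $\frac1m\sum_j(w_j^{(m)}-1)^2\to\tau^2$ almost surely. For a list $y$ of length $m$, its weighted mean is*
$$A_w(y)=\frac1m\sum_{j=1}^m w^{(m)}_jy_j .$$
*The weighting is* shuffled *if each $w^{(m)}$ is exchangeable and the empirical law of its entries converges weakly, almost surely, to a fixed law of variance $\tau^2$.*

The dependence between different lengths $m$ is arbitrary. Three standard procedures give shuffled weightings:

- *A random split* that trains on a fraction $q$ of the positions has $\tau^2=(1-q)/q$.
- *The bootstrap* has Poisson limiting weights and $\tau^2=1$ (Appendix B.1).
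- *One shuffled SGD pass* on the unit-variance Gaussian log-loss, with step sizes $2/(j+1)$, gives weight $2j/(m+1)$ to the $j$-th record visited. Here $\tau^2=1/3$.

**The reachable range.** Our first result describes what $f$ deletions can do to a weighted mean. The distributions, the statistic and $\rho$ may all depend on $n$.

**Theorem 1** (Reach)**.** *Let $w$ be a shuffled weighting. Let $u_i=u(x_i)$ be a real statistic with mean $\mu$ and variance $s^2>0$, such that $(u_i-\mu)/s$ is sub-Gaussian with a constant independent of $n$. Suppose $f\to\infty$ and $f/(\rho n)\to0$, and put*
$$R=2\tau s\sqrt{f/n}.$$

1. *We have $\max_{D\in\mathcal D_f}|A_w(u^D)-\mu|\le(1+o_P(1))R$.*
2. *For each $\eta\in(0,1)$ there is a constant $K$ such that Realignment Removal (Section 3.2) returns, in $O(Kn)$ operations, a set $D\in\mathcal D_f$ with*
$$|A_w(u^D)-\mu^\star|=O_P(s/\sqrt n),$$
*uniformly over all targets $\mu^\star$ with $|\mu^\star-\mu|\le(1-\eta)R$.*

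For a bounded statistic, $f$ deletions move the ordinary mean by only $O(f/n)$. The larger effect comes from the surviving records. Between the $r$-th and $(r+1)$-th deletions, weight $j$ meets record $j+r$. Choosing deletions thus amounts to choosing when to switch between $f+1$ random walks. Locally this is Brownian last-passage percolation, and the constant $2$ is the spectral edge of the Gaussian unitary ensemble (GUE).

## 3. Algorithms and Sample Complexity

We now take the model of Allouah et al. (2025): $p_i=\mathcal N(\mu_i,1)$ with $\mu_1>\mu_2$. Put $\kappa=\mathrm{KL}(p_1\|p_2)=(\mu_1-\mu_2)^2/2$. A learner returns a mean $T$ and hence a model $p=\mathcal N(T,1)$. This model satisfies $(\alpha,\varepsilon)$-distributional unlearning if
$$\mathrm{KL}(p_1\|p)\ge\alpha\qquad\text{and}\qquad\mathrm{KL}(p_2\|p)\le\varepsilon.$$
For $\varepsilon<\kappa$, this means that $T$ lies in the interval
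$$I=\Big[\mu_2-\sqrt{2\varepsilon},\ \min\{\mu_2+\sqrt{2\varepsilon},\ \mu_1-\sqrt{2\alpha}\}\Big].$$

We assume that the pooled mean $\mu_0=\rho\mu_1+(1-\rho)\mu_2$ lies to the right of $I$. The *gap* and the *optimal budget* are
$$\Gamma=\tfrac12(\mu_0-\max I)^2,\qquad f^\star(T)=\min\{|D|:D\subseteq F,\ T(x^D)\in I\},$$
with $\min\emptyset=\infty$. Thus $\Gamma$ is the KL divergence that the fitted model must travel. A lower bound on $f^\star$ applies to every deletion rule, even one that knows $p_1$ and $p_2$.

**Assumption 1.** *The parameters may depend on $n$, and satisfy $\varepsilon<\kappa=O(1)$ and*
$$\rho\kappa\to0,\qquad \Gamma\asymp\rho^2\kappa,\qquad \frac{n\Gamma}{\log n}\to\infty,\qquad \sqrt n\,|I|\to\infty .$$

The first condition covers both rare domains and low-divergence domains. The second asks for a change comparable to that of full removal. The last two keep the task above the sampling noise.

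The main example is $\alpha=\kappa$ with $1/n\ll\varepsilon<\kappa$, where $\Gamma=\rho^2\kappa$. As $\varepsilon$ decreases, it approaches the corner $(\kappa,0)$ of the Pareto frontier, which corresponds to full removal.

| Learner and deletion rule | Fraction $f/(\rho n)$ of the domain deleted |
|---|---|
| Sample mean, selective removal (Allouah et al., Cor. 8) | guarantee requires at least $1/2$ |
| Sample mean, any rule (Prop. 1) | $\Omega\big(\sqrt{\kappa/\log(2+1/\kappa)}\big)$ |
| Shuffled weighting, best rule (Thm. 2) | $\rho\kappa/(2\tau^2)$ |
| Any weighting, any rule (Thm. 2) | at least $\rho\kappa/(4\tau^2)$ |
| Best equally accurate learner, best rule (Thm. 3) | $\rho\kappa/\big(\tau^2\log\frac1{\rho\kappa}\big)$ |

*Table 1.* Budgets for $\alpha=\kappa$ under Assumption 1. The last three rows omit only factors $1+o_P(1)$.

### 3.1. Exact Refit

We first record what is possible without realignment.

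**Proposition 1** (Exact Refit or Hidden Seed)**.** *Under Assumption 1, there is $c>0$ such that the sample mean has, whp,*
$$f^\star> f_0:=c\,\rho n\sqrt{\kappa/\log(2+1/\kappa)}.$$
*Moreover, if $w$ is shuffled and $D\in\mathcal D_{f_0}$ is chosen without access to the seed, then $A_w(x^D)\notin I$ whp.*

At fixed divergence, both settings require deleting a constant fraction of the domain, however rare it is.

### 3.2. Realignment Removal

The following procedure breaks the alignment problem into small independent pieces.

**Algorithm (Realignment Removal).** The inputs are a statistic $u$, a target $\mu^\star$, a budget $f$ and an integer $K$.

1. Cut the list into $B=\lfloor f/K\rfloor$ consecutive blocks of $L=\lfloor n/B\rfloor$ records, followed by a remainder. Call a block *usable* if it has at least $K$ flagged records.
2. Commit to exactly $K$ deletions in each usable block and none elsewhere. This fixes the final length $m$ and the segment of $w^{(m)}$ that each block meets.
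3. In each usable block, find the $K$ flagged deletions that minimize its weighted sum, and the $K$ that maximize it.
4. Start from all the minimizers and switch to the maximizers one block at a time. Return the set encountered whose weighted mean is closest to $\mu^\star$.

Step 3 is a dynamic program whose state is the number of records scanned and the number deleted. The total cost is $O(Kn)$.

**Theorem 2** (Weighted Refit)**.** *Under Assumption 1:*

1. *Every shuffled weighting of variance $\tau^2$ satisfies*
$$f^\star(A_w)=(1+o_P(1))\,\frac{n\Gamma}{2\tau^2}.$$
*For each fixed $\eta>0$, Realignment Removal with a suitable $K$ and target succeeds whp with budget $(1+\eta)n\Gamma/(2\tau^2)$.*
2. *Every weighting of variance $\tau^2$, shuffled or not, satisfies*
$$f^\star(A_w)\ge(1-o_P(1))\,\frac{n\Gamma}{4\tau^2}.$$

The budget is thus proportional to the KL divergence travelled. When $\alpha=\kappa$, the target can be taken from the data: use the mean of the unflagged records minus $\omega_n/\sqrt n$, where $\omega_n\to\infty$ slowly.

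For illustration, take a 70/30 split, $\mu_1-\mu_2=0.5$ and $\rho=0.01$. The leading term is then $0.15\%$ of the domain. Trimming the upper tail of $p_1$ until its mean equals $\mu_2$ would remove about $30\%$.

### 3.3. Arbitrary Learners

A nonlinear learner might respond to deletions more strongly still. Some accuracy requirement is needed, since a learner could otherwise ignore its data and output a point of $I$. We require a sub-Gaussian error around the quantity that maximum likelihood estimates.

**Definition 2** (Accuracy)**.** *A learner $T$ is $\tau$-accurate if, for all $n/2\le m\le n$ and all $h,\lambda\in\mathbb R$,*
$$\mathbb E\exp\big(\lambda\,[T(y_1+h,\dots,y_m+h)-\mu_0-h]\big)\le\exp\frac{(1+\tau^2)\lambda^2}{2m},$$
*where the $y_j$ are i.i.d. from $p_0$ and the expectation includes the seed.*

Under Assumption 1, a weighted mean of variance $\tau^2$ is $(\tau+o(1))$-accurate for almost every seed (Appendix B.1). The definition requires no continuity, symmetry or efficiency of computation.

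**Theorem 3** (All Accurate Learners)**.**

1. *Let $T$ be $\tau$-accurate, $0<f\le\rho n$ and $\delta\in(0,1)$. Put $\Lambda=f\log(e\rho n/f)+\log(3/\delta)$. With probability at least $1-\delta$, every $D\in\mathcal D_f$ satisfies*
$$\mu_0-T(x^D)\le\tau\sqrt{\frac{2\Lambda}{n-f}}+\frac{\sqrt{2f\Lambda}+\sqrt{2n\log(3/\delta)}}{n-f}.$$
2. *Fix $\tau>0$. Under Assumption 1, every $(\tau+o(1))$-accurate learner satisfies*
$$f^\star(T)\ge(1-o_P(1))\,\frac{n\Gamma}{\tau^2\log(\rho/\Gamma)}.$$
3. *Under the same assumption, the following learner is $(\tau+o(1))$-accurate and attains this bound up to a factor $1+o_P(1)$:*
$$T(y)=\bar y+\frac{\tau}{\sqrt m}\,\Phi^{-1}\Big(\Big\{U+m\sum_{j=1}^m y_j\Big\}\Big).\tag{1}$$
*Here the seed $U$ is uniform on $[0,1)$, braces denote the fractional part, and $\Phi$ is the standard normal CDF.*

On each fixed dataset, (1) is just the sample mean plus $\mathcal N(0,\tau^2/m)$ noise. Its checksum gives each deletion set an almost fresh draw of that noise. This learner is artificial, and we do not know how to search its deletion sets efficiently. Its role is to show that the lower bound is sharp. Ordinary shuffled pipelines come within a factor $\frac12\log(\rho/\Gamma)$ of it, in linear time.

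## 4. Implications for Downstream Prediction

Theorem 1 also applies to gradients. Fix distributions $p_1,p_2$ and a loss $\ell(\theta;x)$, $\theta\in\mathbb R^d$, that is strongly convex and has a Lipschitz gradient, both uniformly in $x$. Let $\theta_2$ minimize the expected loss under $p_2$, and put
$$\psi(x)=\nabla\ell(\theta_2;x),\qquad v=\mathbb E_{p_1}\psi,\qquad \Sigma=\mathrm{Cov}_{p_2}\psi .$$
The learner returns $\hat\theta(D)=\arg\min_\theta\sum_jw^{(m)}_j\ell(\theta;x^D_j)$, where $m=n-|D|$.

**Theorem 4** (Convex Losses)**.** *Assume that $\psi$ is bounded, $v\ne0$ and $\Sigma\succ0$. Let $w$ be a nonnegative shuffled weighting, and let $\rho\to0$ with $n\rho^2\to\infty$. For a constant $c>0$, put $f=\lfloor c\rho^2n\rfloor$, and define*
$$c^\star=\frac{v^\top\Sigma^{-1}v}{4\tau^2}.$$

1. *If $c\ge c^\star$, then $\min_{D\in\mathcal D_f}\|\hat\theta(D)-\theta_2\|=o_P(\rho)$.*
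2. *If $c<c^\star$, this minimum is at least $c'\rho$ whp, for some $c'>0$.*
3. *If all weights equal one instead, there is $c'>0$ such that, whp, every $D$ with $|D|\le c'\rho n$ has $\|\hat\theta(D)-\theta_2\|\ge c'\rho$.*

Before any deletion, the domain displaces the model by order $\rho$. Part 1 cancels this displacement to first order. By smoothness, the loss on $p_1$ is then within $o_P(\rho)$ of that of $\theta_2$, and the excess loss on $p_2$ is $o_P(\rho^2)$. At $c=c^\star$, a suitable set can be computed from the data in polynomial time (Appendix B.5).

Logistic regression with bounded features and an $\ell_2$ penalty on all parameters meets the conditions on the loss. The distributions may even have disjoint supports, as they do when a keyword filter defines the domain.

## 5. Conclusion and Discussion

The smallest deletion budget depends on the learner as well as on the two distributions. In the regimes studied here, a known split or bootstrap reduces the deleted fraction of the data quadratically, up to a logarithm. In the Gaussian model, accuracy alone prevents more than a logarithmic further gain.

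These results also affect how unlearning should be evaluated. Realignment leaves almost all flagged records in place and offsets their effect by reweighting the rest. The resulting Gaussian model satisfies the $(\alpha,\varepsilon)$ criterion against the true distributions, so fresh test data would confirm it. A fresh training seed undoes it (Proposition 1). A claim about the edited *dataset* should therefore be tested with seeds drawn after the deletions are fixed.

Our sharp constants are asymptotic, the dimension is fixed, and we report no experiments. We leave open the factor of two between the two parts of Theorem 2, and the exact budget when $f$ is a constant fraction of the domain.

## A. Related Work

**Distributional unlearning.** The criterion and the Gaussian model are those of Allouah et al. (2025). They and Pandey & Kulkarni (2026) give finite-sample guarantees for particular rules followed by maximum likelihood. Mohanty et al. (2026) optimize the deletion region for the population mixture. To our knowledge, Theorem 3 is the first bound in this framework that holds for all deletion rules and all accurate learners. Broderick et al. (2020) study the effect of dropping samples through the influence of those samples themselves. That effect is of lower order in Theorem 1.

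**Order and seeds.** Shumailov et al. (2021) steer SGD by reordering its data. Thudi et al. (2022) use the freedom to choose minibatches to forge training runs. Nikolaou (2026) observes that, when randomness is consumed example by example, a deletion is about as disruptive as reseeding, and points to indexing randomness by identity instead of position. Our deletion rule can neither reorder records nor choose the seed. We determine how far it can steer the model regardless.

**Alignment and percolation.** The Brownian functional used below appears in Glynn & Whitt (1991). Its GUE law is due to Baryshnikov (2001) and Gravner et al. (2001).

The closest mathematical work is by Duan et al. (2017), who connect this functional to alignments with gaps in one sequence. They obtain Tracy–Widom fluctuations for the product score between random signs and Gaussian letters, when the number of gaps is a small power of $n$. Lemma 4 adapts their fixed-gap argument. Theorem 1 gives only the leading term, but it covers the whole range $1\ll f\ll\rho n$, general laws, exchangeable weights and restricted deletion sites.

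Block decompositions like ours are used for common subsequences by Kiwi et al. (2005). Martin (2004) proves an analogous square-root law near the axis for percolation with independent weights. Learner (1) is a form of random binning, related to wet paper codes (Fridrich et al., 2005).

## B. Proofs

### B.1. Preliminaries

We use four published results.

**(F1) Gaussian concentration** (Boucheron et al., 2013). If $X$ is the supremum of a separable, almost surely bounded, centered Gaussian process with variances at most $\sigma^2$, then $\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2\sigma^2/2$.

**(F2) Sudakov–Fernique** (Boucheron et al., 2013). If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.

**(F3) Martingale functional CLT** (a case of Ethier & Kurtz, 1986, Theorem 7.1.4). Consider vector martingale arrays started at zero. Suppose the predictable covariation at each time $t$ tends in probability to $t$ times the identity, and the sum of the expected fourth powers of the increments tends to zero. Then they converge to standard Brownian motion.

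**(F4) Brownian last-passage percolation** (Baryshnikov, 2001; Gravner et al., 2001). For independent standard Brownian motions $W_r$, the variable
$$G_k=\max_{0=t_0\le\dots\le t_{k+1}=1}\ \sum_{r=0}^k\big(W_r(t_{r+1})-W_r(t_r)\big)$$
has the law of the largest eigenvalue of a $(k+1)\times(k+1)$ GUE matrix with unit-variance entries. In particular, $\gamma_k:=\mathbb EG_k$ satisfies $\gamma_k/\sqrt k\to2$ (Anderson et al., 2010).

Concatenating paths over $N$ unit time intervals gives $N\gamma_k\le\sqrt N\gamma_{Nk}$. Letting $N\to\infty$, and then using (F1), we obtain for every $k\ge0$
$$\gamma_k\le2\sqrt k,\qquad \log\mathbb Ee^{G_k}\le2\sqrt k+\tfrac12.\tag{2}$$

**The bootstrap is shuffled.** Its weights are i.i.d. Poisson(1) variables conditioned to sum to $m$, an event of probability $\asymp m^{-1/2}$. Before conditioning, the empirical mean of a bounded function, or of the square, deviates by a fixed amount with probability $O(m^{-3})$, by a sixth-moment bound. The conditional probabilities are therefore summable, and Borel–Cantelli gives Definition 1.

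Let $g$ denote a standard normal variable. Call a centered variable $z$ *$\bar s$-dominated* if $\mathbb E\phi(z)\le\mathbb E\phi(\bar sg)$ for every convex $\phi$. For independent coordinates, the comparison extends to convex functions of the whole vector, by replacing one coordinate at a time. The next lemma uses standard comparison arguments (Ledoux & Talagrand, 1991, Chapter 4).

**Lemma 1** (Domination)**.**

1. *A centered sub-Gaussian variable is $\bar s$-dominated, with $\bar s$ depending only on its sub-Gaussian constant.*
2. *Under Assumption 1, $x_i-\mu_0$ is $\bar s$-dominated with $\bar s\to1$.*

*Proof.* (1) Let $z'$ be an independent copy of $z$. Jensen's inequality gives $\mathbb E\phi(z)\le\mathbb E\phi(z-z')$. By the sub-Gaussian tail bound, $|z-z'|$ is stochastically smaller than $C(1+|g|)$ for a suitable $C$. Since $\phi(t)+\phi(-t)$ is nondecreasing for $t\ge0$, symmetry gives
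$$\mathbb E\phi(z-z')\le\mathbb E\phi\big(C(\operatorname{sign}g+g)\big).$$
Finally, $\operatorname{sign}g=\sqrt{\pi/2}\,\mathbb E[g\mid\operatorname{sign}g]$ is $\sqrt{\pi/2}$-dominated. By convexity, $\operatorname{sign}g+g$ is $(1+\sqrt{\pi/2})$-dominated.

(2) Let $J=\mathbb 1\{g>\Phi^{-1}(1-\rho)\}$ and $\chi(\rho)=\rho(1-\rho)/\Phi'(\Phi^{-1}(\rho))$. Direct calculation gives $J-\rho=\chi(\rho)\,\mathbb E[g\mid J]$, so $J-\rho$ is $\chi(\rho)$-dominated.

The variable $x_i-\mu_0$ has the law of $\sqrt{2\kappa}(J-\rho)$ plus an independent standard normal. We may therefore take $\bar s^2=1+2\kappa\chi(\rho)^2$. The function $\chi$ is bounded on $(0,1/2]$ and tends to zero at $0$, by Mills' inequality. Since $\kappa=O(1)$ and $\rho\kappa\to0$, we get $\bar s\to1$. □

In particular, given the seed, $A_w$ is sub-Gaussian around $\mu_0$ with variance proxy $\bar s^2\|w^{(m)}\|^2/m^2=(1+\tau^2+o(1))/m$. It also commutes with translations. This proves the claim after Definition 2.

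### B.2. Reach

For $a\in\mathbb R^m$ and $z\in\mathbb R^{m+k}$, define
$$M_k(a,z)=\max_{D\subseteq[m+k],\ |D|=k}\langle a,z^D\rangle .$$
This maximum ignores the flags. The following bound holds for every weight vector and has no logarithmic factor.

**Lemma 2** (Comparison)**.** *Let the $z_i$ be independent and $\bar s$-dominated. For fixed $a$ and $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda M_k(a,z)}\le\lambda\bar s\|a\|\sqrt{8k}+\tfrac12\lambda^2\bar s^2\|a\|^2.\tag{3}$$
*Suppose further that $f\to\infty$, $f=o(n)$ and $\bar s=O(1)$, and that the vectors $a^{(m)}$ are independent of $z\in\mathbb R^n$. Then whp, uniformly over $D\subseteq[n]$ with $|D|\le f$ and $m=n-|D|$,*
$$|\langle a^{(m)},z^D\rangle|\le(1+o(1))\,\bar s\|a^{(m)}\|\sqrt{8f},\qquad |\langle\mathbf 1,z^D\rangle|=o(\sqrt{nf}).\tag{4}$$

*Proof.* The function $e^{\lambda M_k(a,\cdot)}$ is convex. By domination and scaling, it suffices to prove (3) for standard normal $z$ and $\|a\|=1$.

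Let $j+r_D(j)$ be the index of the $j$-th survivor. The function $r_D$ is nondecreasing, with values in $\{0,\dots,k\}$. Put $q_j=a_1^2+\dots+a_j^2$ and
$$X_D=\sum_ja_jz_{j+r_D(j)},\qquad Y_D=\sum_j\big(W_{r_D(j)}(q_j)-W_{r_D(j)}(q_{j-1})\big).$$
Each $Y_D$ is the value of a path in (F4), so $\max_DY_D\le G_k$.

For two sets $D,D'$, let $Q$ be the sum of $a_j^2$ over the indices with $r_D(j)\ne r_{D'}(j)$. Then $\mathbb E(Y_D-Y_{D'})^2=2Q$. Also, $X_D-X_{D'}$ is a difference of two variables of variance $Q$, so its variance is at most $4Q$. By (F2) and (2),
$$\mathbb E\max_DX_D\le\sqrt2\,\gamma_k\le\sqrt{8k}.$$
Each $X_D$ has variance one, so (F1) gives (3).

By (3), $M_k(a,z)$ exceeds $\bar s\|a\|(\sqrt{8k}+\sqrt{2h})$ with probability at most $e^{-h}$. Take $h=\sqrt f$ and a union bound over $k\le f$ and both signs of $a$. This proves the first part of (4).

For the second part, $\sum_{i\le n}z_i=O_P(\sqrt n)$, and Hölder's inequality gives
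$$\sum_{i\in D}|z_i|\le f^{3/4}\Big(\sum_{i\le n}z_i^4\Big)^{1/4}=O_P(f^{3/4}n^{1/4}).$$
Both terms are $o_P(\sqrt{nf})$. □

For the rest of this subsection, assume the hypotheses of Theorem 1 and put $z_i=(u_i-\mu)/s$. By Lemma 1, these variables are $\bar s$-dominated for a constant $\bar s$. Since the weights sum to $m$,
$$A_w(u^D)-\mu=\frac sm\langle w^{(m)},z^D\rangle .$$

**Lemma 3** (Independent Weights)**.** *For each $\delta>0$, there is a bounded law $\nu$ with mean zero and variance one, together with vectors $\xi^{(m)}\sim\nu^{\otimes m}$ jointly independent of the data, such that whp*
$$\max_{|D|\le f}\big|\langle w^{(m)},z^D\rangle-\tau\langle\xi^{(m)},z^D\rangle\big|\le7\bar s\delta\sqrt{nf}.$$

*Proof.* The empirical law of $(w^{(m)}-\mathbf 1)/\tau$ converges almost surely in the quadratic Wasserstein distance, because it converges weakly and in second moment. Truncating, centering and rescaling its limit gives a law $\nu$ within distance $\delta$ of that limit.

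For each $m$, draw $m$ fresh samples from $\nu$. Form $\xi^{(m)}$ by arranging them in the same relative order as $w^{(m)}$, breaking ties at random. This order is uniform by exchangeability and independent of the samples. Hence $\xi^{(m)}\sim\nu^{\otimes m}$.

On the line, the monotone coupling attains the Wasserstein distance. Moreover, the empirical laws of the fresh samples converge to $\nu$ almost surely. Therefore
$$\limsup_m\ m^{-1/2}\|w^{(m)}-\mathbf 1-\tau\xi^{(m)}\|\le\tau\delta\quad\text{almost surely}.$$
Run this construction with $\delta/\tau$ in place of $\delta$. Then whp the norm is at most $2\delta\sqrt n$ for all $n-f\le m\le n$. Apply both parts of (4), and use $2\sqrt8<7$. □

**Lemma 4** (One Block)**.** *Fix $k$ and a law $\nu$ as above. Let $L\to\infty$, and let $\xi\sim\nu^{\otimes L}$ be independent of $L+k$ records. Then $M_k(\xi,z)/\sqrt L$ converges in law to $G_k$. If $\rho L\to\infty$, the same holds for the maximum over flagged sets, which exist whp.*

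*Proof.* For $0\le r\le k$, set $S_r(t)=L^{-1/2}\sum_{j\le tL}\xi_jz_{j+r}$. Reveal all the $z_i$ first and then the $\xi_j$ in order. In this filtration $(S_0,\dots,S_k)$ is a martingale, with predictable covariations
$$L^{-1}\sum_{j\le tL}z_{j+r}z_{j+r'}.$$
Their means tend to $t\,\mathbb 1\{r=r'\}$ and their variances are $O(1/L)$. The expected fourth powers of the increments sum to $O(1/L)$. By (F3), $(S_r)$ converges to $(W_r)$.

For $D=\{i_1<\dots<i_k\}$, put $t_r=(i_r-r)/L$, $t_0=0$ and $t_{k+1}=1$. Then
$$L^{-1/2}\langle\xi,z^D\rangle=\sum_{r=0}^k\big(S_r(t_{r+1})-S_r(t_r)\big).$$
Every nondecreasing sequence on the grid $\{0,1/L,\dots,1\}$ arises in this way. The first claim follows by continuous mapping.

For the second claim, fix $N$ and split the records into $N$ nearly equal intervals. Whp, each contains at least $k$ flagged records. Any $D$ can then be replaced by a flagged set with the same number of elements in each interval. This moves each $t_r$ by at most $2/N$. The value changes by at most $2(k+1)$ times the largest oscillation of any $S_r$ over an interval of length $2/N$. That oscillation tends to zero in probability as $L\to\infty$ and then $N\to\infty$. □

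*Proof of Theorem 1.* Fix $\delta>0$ and take $\xi^{(m)}$ from Lemma 3, with entries bounded by $C_\nu$.

**Upper bound.** Fix an integer $K$. In this part, put $B=\lceil f/K\rceil$ and $L=\lceil n/B\rceil$, so that $L\to\infty$. For $k\le f$, split the $m=n-k$ weights into $B$ consecutive, nearly equal blocks. Their lengths satisfy $(1-o(1))L\le L_b\le L$, uniformly in $k$ and $b$.

We claim that, for large $n$, every block $\xi_b$ of weights and every $r\ge0$ satisfy
$$\log\mathbb E\exp\big(M_r(\xi_b,z)/\sqrt L\big)\le\sqrt K+r/\sqrt K+1.\tag{5}$$
By (3), the left side is at most $C_\nu\bar s\sqrt{8r}+C_\nu^2\bar s^2/2$. This proves (5) for all $r$ above a constant $r_0$.

For each of the finitely many $r\le r_0$, Lemma 4 gives convergence in law. Inequality (3) with $\lambda=2/\sqrt L$ gives uniform integrability of the exponential. So the left side tends to $\log\mathbb Ee^{G_r}$. This holds along every sequence of admissible block lengths, and hence uniformly over them. Now (2) and $2\sqrt r\le\sqrt K+r/\sqrt K$ prove (5).

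Given a set $D$ of size $k$, cut the original list just after the record matched to the last weight of each of the first $B-1$ blocks. The $b$-th segment has $L_b+r_b$ records, where $r_b\ge0$ and $\sum_br_b=k$. The number of possible vectors $(r_b)$ is at most
$$\binom{f+B}{B}\le(e(K+1))^B.$$

For a fixed vector $(r_b)$, the segments are deterministic and disjoint, as are the weight blocks. Their $B$ maxima are therefore independent, and their sum bounds $\langle\xi^{(m)},z^D\rangle$. Summing over vectors and using (5) and $k\le KB$ gives
$$\log\mathbb E\exp\big(M_k(\xi^{(m)},z)/\sqrt L\big)\le B\big(2\sqrt K+2+\log(K+1)\big).$$

Apply Markov's inequality, then a union bound over $k\le f$ and both signs of $z$. Since $B\sqrt L\sim\sqrt{nf/K}$, with probability at least $1-2(f+1)e^{-B}\to1$ we have
$$\max_{|D|\le f}|\langle\xi^{(m)},z^D\rangle|\le\Big(2+\frac{3+\log(K+1)}{\sqrt K}+o(1)\Big)\sqrt{nf}.$$
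Part 1 follows from Lemma 3 by taking $K$ large and $\delta$ small.

**Range of the algorithm.** Now use the blocks of Realignment Removal, with its values of $B$ and $L$. Here $\rho L\sim K\rho n/f\to\infty$.

Let $Y_b$ be the largest $\xi^{(m)}$-weighted sum of block $b$ under $K$ flagged deletions. If the block is unusable, let $Y_b$ be its weighted sum without deletions. Given the data, $m$ is fixed and the blocks meet disjoint segments of an i.i.d. vector. The $Y_b$ are thus conditionally independent, and the conditional law of $Y_b$ depends only on block $b$. It follows that the $Y_b$ are i.i.d.

Lemma 4 shows that $Y_b/\sqrt L$ converges in law to $G_K$. Its second moment is bounded, by (3) applied to both signs with $k\in\{0,K\}$. Hence $\mathbb EY_b/\sqrt L\to\gamma_K$, and Chebyshev's inequality gives
$$\sum_bY_b=\big(\gamma_K/\sqrt K+o_P(1)\big)\sqrt{nf}.$$
The remainder has fewer than $B$ records and contributes $O_P(\sqrt B)$.

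The algorithm's maximizers optimize the $w$-weighted sum over this same family of sets. By Lemma 3, with $\delta$ arbitrary, their weighted mean is at least
$$\mu+\big(\gamma_K/\sqrt K-o_P(1)\big)\tau s\sqrt{f/n}.$$
The symmetric bound holds for the minimizers. By (F4), we can choose $K$ with $\gamma_K/\sqrt K>2(1-\eta)$. Then whp every permitted target lies between the first and last values in Step 4.

**Precision.** Let $\Delta_b$ be the change in $\langle w^{(m)},z^D\rangle$ when block $b$ is switched, with $\Delta_b=0$ for unusable blocks. Let $a_b$ be the segment of weights that the block meets.

Condition on the seed and on all records and flags outside block $b$. This determines the segment $a$ that the block would meet if it were usable. We have $0\le\Delta_b\le M_K(a,z)+M_K(-a,z)$, where $z$ denotes the block. By (3), the conditional mean of $\Delta_b^2$ is at most $C\|a\|^2$, where $C$ depends only on $K$ and $\bar s$.

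For large $n$, the block is usable with conditional probability at least $1/2$. So $\|a\|^2$ is at most twice the conditional mean of $\|a_b\|^2$. The segments $a_b$ are disjoint, and therefore
$$\mathbb E\Big[\sum_b\Delta_b^2\ \Big|\ \text{seed}\Big]\le2C\max_{n-f\le m\le n}\|w^{(m)}\|^2=O_P(n).$$
Thus $\max_b\Delta_b=O_P(\sqrt n)$. Consecutive weighted means in Step 4 differ by $O_P(s/\sqrt n)$, uniformly, which proves part 2. □

### B.3. Exact and Weighted Refit

In the Gaussian model, write $x_i=\mu_2+\sqrt{2\kappa}\,\mathbb 1_F(i)+g_i$, where the $g_i$ are standard normal and independent of $F$. For $0<f\le\rho n$,
$$\sum_{D\subseteq[n],\,|D|\le f}\mathbb P(D\subseteq F)\le\sum_{k\le f}\frac{(\rho n)^k}{k!}\le\Big(\frac{e\rho n}{f}\Big)^f.\tag{6}$$

*Proof of Proposition 1.* Put $\beta=f_0/(\rho n)$, which is below one for small $c$. Assumption 1 implies $f_0\to\infty$. By (6) and the Gaussian tail bound, with probability at least $1-e^{-f_0}$, every $D\in\mathcal D_{f_0}$ has
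$$\sum_{i\in D}g_i\le2f_0\sqrt{\log(e/\beta)}.$$
Also, $\sum_{i\le n}(x_i-\mu_0)=O_P(\sqrt n)$ and $n-f_0\ge n/2$. Hence, uniformly over these sets,
$$\mu_0-\overline{x^D}\le O_P(n^{-1/2})+2\rho\beta\big(\sqrt{2\kappa}+2\sqrt{\log(e/\beta)}\big).$$
We have $\beta=O(c)$ and $\log(e/\beta)\le\log(e/c)+\log(2+1/\kappa)$. The last term is therefore $O\big(c\sqrt{\log(e/c)}\big)\rho\sqrt\kappa$. For small $c$, the whole bound is below $\frac12\sqrt{2\Gamma}$ whp. This proves the first claim.

Now let $D$ be chosen without the seed. Condition on the data, on $D$, and on the multiset of entries of $w^{(m)}$. Their order is uniform, so $A_w(x^D)-\overline{x^D}$ has mean zero and variance
$$\frac{\|w^{(m)}-\mathbf 1\|^2\sum_j\big(x_j^D-\overline{x^D}\big)^2}{m^2(m-1)}=O_P(1/n).$$
Since $n\Gamma\to\infty$, the second claim follows. □

For the remaining Gaussian proofs, choose $\omega_n\to\infty$ with $\omega_n=o\big(\sqrt n\min\{|I|,\sqrt\Gamma\}\big)$, and put
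$$\mu^\star=\max I-\omega_n/\sqrt n.\tag{7}$$
Then $\mu_0-\mu^\star\sim\sqrt{2\Gamma}$, and any output within $O_P(n^{-1/2})$ of $\mu^\star$ lies in $I$ whp.

*Proof of Theorem 2.* Apply Theorem 1 to $u(x)=x$, whose variance is $1+2\rho(1-\rho)\kappa\to1$. Any budget $f\asymp n\Gamma$ satisfies $f\to\infty$ and $f/(\rho n)\asymp\rho\kappa\to0$.

For $f=\lfloor(1\pm\eta)n\Gamma/(2\tau^2)\rfloor$, the reach is $R\sim\sqrt{2(1\pm\eta)\Gamma}$. With the minus sign, part 1 of Theorem 1 shows that whp no set reaches $I$. With the plus sign, part 2 reaches the target (7) to within $O_P(n^{-1/2})$. This proves the first claim.

Theorem 1 is uniform in the target, so $\mu^\star$ may be replaced by any estimate with error $O_P(n^{-1/2})$. When $\alpha=\kappa$ we have $\max I=\mu_2$, which justifies the data-driven target in Section 3.2.

For a general weighting, apply (4) to $a^{(m)}=w^{(m)}-\mathbf 1$ and $z_i=x_i-\mu_0$, with $\bar s\to1$ from Lemma 1. This gives
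$$\max_{|D|\le f}|A_w(x^D)-\mu_0|\le(1+o_P(1))\,\tau\sqrt{8f/n}.$$
For $f=\lfloor(1-\eta)n\Gamma/(4\tau^2)\rfloor$, the right side is below $\sqrt{2\Gamma}$ whp. □

### B.4. Arbitrary Learners

*Proof of Theorem 3.* **Finite-sample bound.** Let $y$ be a list of $m$ i.i.d. records, and let $\bar g$ be the mean of their Gaussian noises. Reweighting by $\exp(-\lambda\bar g-\lambda^2/(2m))$ shifts every record by $h=-\lambda/m$. By Definition 2,
$$\mathbb Ee^{\lambda(T(y)-\mu_0-\bar g)}=e^{\lambda^2/(2m)+\lambda h}\,\mathbb Ee^{\lambda(T(y+h\mathbf 1)-\mu_0-h)}\le e^{\tau^2\lambda^2/(2m)}.\tag{8}$$

Fix $D\subseteq[n]$ with $|D|\le f$. The event $D\subseteq F$ is independent of the surviving records, the seed and all the $g_i$. Conditionally on this event, each of the inequalities
$$\mu_0+\overline{g^D}-T(x^D)\le\tau\sqrt{\frac{2\Lambda}{n-f}},\qquad \sum_{i\in D}g_i\le\sqrt{2f\Lambda}$$
fails with probability at most $e^{-\Lambda}$. The first follows from (8), and the second from the Gaussian tail bound. By (6), both hold for all $D\in\mathcal D_f$ except with probability $2\delta/3$.

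Except with probability $\delta/3$, we also have $\sum_{i\le n}g_i\ge-\sqrt{2n\log(3/\delta)}$. Substituting
$$\overline{g^D}=\frac{\sum_{i\le n}g_i-\sum_{i\in D}g_i}{n-|D|}$$
proves part 1.

**Asymptotic bound.** Put $\bar f=n\Gamma/(\tau^2\log(\rho/\Gamma))$. Assumption 1 gives $\rho/\Gamma\to\infty$, $\bar f\to\infty$ and $\bar f=o(\rho n)$. It also gives $\log(\rho n/\bar f)\sim\log(\rho/\Gamma)$.

Take $f=(1-\eta)\bar f$ and $\delta=1/n$. Then $\Lambda\sim(1-\eta)n\Gamma/\tau^2$. The first term in part 1 is asymptotic to $\sqrt{2(1-\eta)\Gamma}$, and the second is $o(\sqrt\Gamma)$. So whp no set in $\mathcal D_f$ reaches $I$.

**Tightness.** For each fixed list, the fractional part in (1) is uniform. The added noise is thus $\mathcal N(0,\tau^2/m)$ and independent of the list. By Lemma 1, the learner is $(\tau+o(1))$-accurate.

Let $f=\lceil(1+\eta)\bar f\rceil$ and $m=n-f$. With $\mu^\star$ from (7), put
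$$\mu'=\frac{n\mu_0-f\mu_1}{m},\qquad a=\frac{\sqrt m\,(\mu^\star-\mu')}{\tau},\qquad q=\Phi(a+1)-\Phi(a).$$
Since $|\mu'-\mu_0|=O(f/n)=o(\sqrt\Gamma)$, we have $q=\exp(-(1+o(1))n\Gamma/\tau^2)$.

Condition on $U$ and on $F$, assuming $|F|\ge\rho n/2$, which holds whp. For $D\subseteq F$ of size $f$, let $Z_D$ be the value of $\Phi^{-1}$ in (1) on the list $x^D$. Let $N$ count the sets with $Z_D\in[a,a+1]$.

By Poisson summation, the density of $\{mx_i\}$ on $[0,1)$ differs from one by at most $2\sum_{k\ge1}e^{-2\pi^2k^2m^2}=o(1)$. Each set is therefore counted with probability $(1+o(1))q$. Moreover,
$$\binom{|F|}{f}\ge\Big(\frac{\rho n}{2f}\Big)^f=\exp\big((1+\eta+o(1))n\Gamma/\tau^2\big),$$
so $\mathbb EN\to\infty$.

For distinct sets $D,D'$, pick $i\in D'\setminus D$ and $i'\in D\setminus D'$. Given all other records, $Z_D$ depends only on $x_i$, and $Z_{D'}$ only on $x_{i'}$. Both sets are thus counted with probability $(1+o(1))q^2$, uniformly over pairs. By Chebyshev's inequality, $N/\mathbb EN\to1$ in probability.

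The event $|\sum_{i\in D}g_i|>\sqrt n$ is independent of $Z_D$ and has probability at most $f/n=o(1)$. By Markov's inequality, whp some counted set avoids it. For that set, $\overline{x^D}=\mu'+O_P(n^{-1/2})$, because $\sum_{i\le n}x_i=n\mu_0+O_P(\sqrt n)$. Hence $T(x^D)=\mu^\star+O_P(n^{-1/2})$, which lies in $I$ whp. □

### B.5. Downstream Prediction

*Proof of Theorem 4.* Let $V(D)=\frac1m\sum_jw_j^{(m)}\psi(x_j^D)$, the gradient at $\theta_2$ of the weighted average loss. The weights are nonnegative and sum to $m$, so this average inherits the convexity and smoothness constants of $\ell$. There is therefore a constant $C$ such that, for every $D$,
$$C^{-1}\|V(D)\|\le\|\hat\theta(D)-\theta_2\|\le C\|V(D)\|.\tag{9}$$

Put $\tilde v=\Sigma^{-1/2}v$, so that $\|\tilde v\|=2\tau\sqrt{c^\star}$, and define
$$X(D)=\tilde v-\Sigma^{-1/2}V(D)/\rho.$$
Fix a unit vector $\zeta$. Since $\mathbb E_{p_2}\psi=0$, the bounded statistic $\langle\zeta,\Sigma^{-1/2}\psi\rangle$ has mean $\rho\langle\zeta,\tilde v\rangle$ under $p_0$. Its variance tends to one. Also, $f\to\infty$, $f/(\rho n)\to0$ and $n^{-1/2}=o(\rho)$. Theorem 1 gives
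$$\max_{D\in\mathcal D_f}\langle\zeta,X(D)\rangle\to2\tau\sqrt c\quad\text{in probability}.\tag{10}$$
Applying (10) on arbitrarily fine finite nets of the unit sphere gives
$$\max_{D\in\mathcal D_f}\|X(D)\|\le2\tau\sqrt c+o_P(1).\tag{11}$$

**Below the threshold.** If $c<c^\star$, then (11) gives $\|\tilde v-X(D)\|\ge2\tau(\sqrt{c^\star}-\sqrt c)-o_P(1)$ for all $D\in\mathcal D_f$. Together with (9), this proves part 2.

**At the threshold.** For part 1, it suffices to take $c=c^\star$. Let $D$ maximize $\langle\tilde v,X(D)\rangle$ up to an error $o_P(1)$. By (10) and (11),
$$\|X(D)-\tilde v\|^2=\|X(D)\|^2-2\langle\tilde v,X(D)\rangle+\|\tilde v\|^2=o_P(1).$$
Thus $V(D)=o_P(\rho)$, and (9) proves part 1.

**Equal weights.** In this case (9) still holds, and
$$\|V(D)\|\ge\rho\|v\|-O_P(n^{-1/2})-\frac{|D|}{n}\sup_x\|\psi(x)\|.$$
Part 3 follows by taking $c'$ small. □

**Computing the set.** Take $c=c^\star$, and estimate $\theta_2$ by unweighted risk minimization on the unflagged records. Its error is $O_P(n^{-1/2})$, by the argument for (9). Use this estimate to form empirical versions $\hat v$, $\hat\Sigma$ and $\hat V(D)$.

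The first two are consistent. By smoothness, $\hat V(D)-V(D)=o_P(\rho)$ uniformly in $D$. By (11), $\max_{D\in\mathcal D_f}\|V(D)\|=O_P(\rho)$. A minimizer of $\langle\hat\Sigma^{-1}\hat v,\hat V(D)\rangle$ over $\mathcal D_f$ therefore maximizes $\langle\tilde v,X(D)\rangle$ up to $o_P(1)$, as the proof requires. Running the dynamic program of Step 3 on the whole list, once for each size $k\le f$, finds this minimizer in $O(nf^2)$ operations.
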